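# Secrecy Capacity of the Balanced Phase-Fading Relay-Eavesdropper Channel with a Deaf Relay

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study secure communication over parallel and fading Gaussian relay-eavesdropper channels in which the relay does not hear the source and all nodes know the gains. The channel is *balanced*: each transmitter reaches the destination and the eavesdropper with the same strength, and only the phases differ. For constant link strengths and relative phases that occur in antipodal pairs, as under uniform phase fading, we determine the secrecy capacity for all average power constraints. It is achieved by ergodic secret alignment with on-off power control. The converse covers all stochastic encoders and has two parts. First, we superimpose two independent copies of a code and reduce the problem to an interference-free one with twice the power. Second, we prove that on-off Gaussian inputs maximize $h(A+Z)+h(B+Z)-h(A+B+Z)$ per dimension, for independent power-constrained $A,B$ and white Gaussian $Z$. For equal power budgets, the parallel result extends to a subchannel-dependent attenuation common to all links. For unbalanced phase fading, we give bounds whose gap is independent of the powers and vanishes with the imbalance.

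## I. Introduction

A wiretap code turns an advantage of the legitimate receiver over the eavesdropper into secrecy [1], [2]. If the channel offers no such advantage, a trusted relay can create one. It can do so even without hearing the source, by sending a signal that hurts the eavesdropper more than the destination. This is the idea of noise forwarding (NF) [3] and of cooperative jamming [4].

The best possible use of such a *deaf* relay is poorly understood. Inner and outer bounds are given in [6]. The secure degrees of freedom are $1/2$ for almost all fixed gains [8], and approximate characterizations are developed in [9], [10]. Awan, Zaidi and Vandendorpe [5] introduced the parallel relay-eavesdropper channel, showed that coding across subchannels can help, and applied their bounds to fading. They also gave an upper bound for the deaf relay, following [7], by treating its signal as Gaussian noise. That bound does not hold in general (Remark 2).

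In this paper, we consider the deaf relay when the eavesdropper is exactly as well placed as the destination. The two receivers see the same link strengths and differ only in phase, as for two nearby antennas. The source alone then has no secrecy capacity, and the NF rate of [5] is zero at all powers. Positive rates are obtained by the ergodic secret alignment of Bassily and Ulukus [11], which builds on [12]. As far as we know, only the pre-log $1/2$ of this scheme was known to be optimal. For interference networks without secrecy, exact optimality results for ergodic alignment are due to Jafar [13].

***Contributions.*** For the balanced channel with a deaf relay, constant link strengths, uniform phase fading and channel state information (CSI) at all nodes, we prove that

$$
C_s=\max_{0<\tau\le1}\ \frac{\tau}{2}\log\frac{(\tau+2P_1)(\tau+2P_2)}{\tau(\tau+2P_1+2P_2)}. \tag{1}
$$

Here $P_1,P_2$ are the received signal-to-noise ratios (SNRs) of the source and the relay, and both are arbitrary. Thus neither lattice codes, nor channel prefixing, nor jamming by the source can improve on pairing opposite phases. The same formula holds for finitely many subchannels with antipodally paired phases. The scheme is that of [11]; our contribution is the converse.

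The first step of the converse (Lemma 2) combines two bounds on the secrecy rate by using independent copies of the code. It eliminates the message and the phases. The second step is an extremal inequality (Theorem 1) for three entropies that contain the *same* Gaussian noise, whereas the entropy power inequality requires the noises to add. At low power its extremizer is a Gaussian input that is switched off part of the time.

Section II states the extremal inequality. Section III establishes the secrecy capacity of the parallel channel, and Section IV treats fading. Section V gives numerical values, and Section VI concludes.

***Notations.*** Logarithms are natural, except in Section V, and $[x]^+=\max\{0,x\}$. The vector $Z$ is white Gaussian with unit variance per coordinate, circularly symmetric in the complex case, and independent of all inputs. For independent vectors $A,B$ with finite second moments, we put

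$$
M(A)=I(A;A+Z),\qquad F(A,B)=M(A)+M(B)-M(A+B).
$$

Both quantities are invariant under translations and under a common unitary map.

## II. An Extremal Inequality

### A. The Gaussian Value

For $p,q\ge0$, define

$$
f(p,q)=\log\frac{(1+p)(1+q)}{1+p+q},\qquad G(p,q)=\max_{0<\tau\le1}\tau f\Big(\frac p\tau,\frac q\tau\Big).
$$

The function $f$ is the value of $F$ for complex Gaussian scalars, and $G$ allows a duty cycle $\tau$. Both are nondecreasing in each argument. Let $\ell(x)=\log(1+x)-x/(1+x)$ and

$$
\chi(p,q)=\ell(p)+\ell(q)-\ell(p+q),
$$

$$
\lambda_1(p,q)=\frac1{1+p}-\frac1{1+p+q},\qquad \lambda_2(p,q)=\frac1{1+q}-\frac1{1+p+q}.
$$

Then $(\lambda_1,\lambda_2)=\nabla f$ and $f=\chi+\lambda_1p+\lambda_2q$. We call $(p,q)$ *critical* if $p,q>0$ and $\chi(p,q)=0$.

**Lemma 1.** *For $p,q>0$, there is a unique $\sigma^*$ such that $\sigma^*(p,q)$ is critical. The maximum defining $G(p,q)$ is attained at $\tau^*=\min\{1,1/\sigma^*\}$. Every critical pair satisfies $pq>1$.*

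*Proof:* The derivative of $\chi(\sigma p,\sigma q)$ in $\log\sigma$ is

$$
\Big(\frac{\sigma p}{1+\sigma p}\Big)^2+\Big(\frac{\sigma q}{1+\sigma q}\Big)^2-\Big(\frac{\sigma(p+q)}{1+\sigma(p+q)}\Big)^2 .
$$

After division by the last square, this increases from a negative value to $1$. So $\chi(\sigma p,\sigma q)$ first decreases from $0$ and then increases to infinity. This gives $\sigma^*$. It also gives $\tau^*$, because the $\tau$-derivative of $\tau f(p/\tau,q/\tau)$ is $\chi(p/\tau,q/\tau)$. Finally, with $k=1+p+q$,

$$
\chi(p,q)=\log\Big(1+\frac{pq}k\Big)-\frac{pq}{k}\cdot\frac{k+1}{k+pq},
$$

which is negative if $pq\le1$. ∎

### B. Optimality of On-Off Gaussian Inputs

**Theorem 1.** *Let $(p_0,q_0)$ be critical, and let $(p_i,q_i)=\sigma_i(p_0,q_0)$ with $\sigma_i\ge1$ for $i=1,\dots,N$. All independent $A,B\in\mathbb C^N$ with finite second moments satisfy*

$$
F(A,B)\le\sum_{i=1}^N\Big[\chi(p_i,q_i)+\lambda_1(p_i,q_i)\mathbb E|A_i|^2+\lambda_2(p_i,q_i)\mathbb E|B_i|^2\Big]. \tag{2}
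$$

*Consequently,*

$$
F(A,B)\le N\,G\Big(\frac{\mathbb E\|A\|^2}{N},\frac{\mathbb E\|B\|^2}{N}\Big). \tag{3}
$$

*In $\mathbb R^N$, both inequalities hold with $2F$ on the left.*

*Proof:* Inequality (2) is proved in Appendix I. Let $(p,q)$ be the arguments in (3); if $pq=0$, both sides vanish. Otherwise take $(p_i,q_i)=(p,q)/\tau^*$ for all $i$. Either $\tau^*=1$ or $\chi(p_i,q_i)=0$. In both cases the right side of (2) is $N\tau^*f(p/\tau^*,q/\tau^*)$. ∎

Gaussian inputs on a common fraction $\tau^*$ of the coordinates attain (3), up to rounding. Applied to Gaussian scalars, (2) shows that each of its affine functions dominates $f$, and hence $G$. One of them touches $G$ at any given interior point. Since also $0\le G(p,q)\le\min\{p,q\}$, the function $G$ is concave on the closed quadrant.

**Remark 1.** Courtade's strong entropy power inequality [19] bounds $F$ from below. A natural route to an upper bound would be supermodularity of entropy power, but this is false [20]. Our proof uses Blachman's projection of scores [16], applied to overlapping summands as in [17]. We remove the linear part of each score, which reduces their correlation through the shared noise. We then integrate along a path on which both the Gaussian input and the zero input give equality.

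**Remark 2.** Consider one real subchannel of [5] with a deaf relay, unit noise variances and unit gains to the eavesdropper. The upper bound of [5, Theorem 4], like that of [7, Theorem 7], is then at most $\frac12f(P_1,P_2)$. If the relay-to-destination power gain is at least $1+P_1/\tau^*$, NF with duty cycle $\tau^*$ achieves $\frac12G(P_1,P_2)$. This is strictly larger whenever $0<P_1P_2\le1$. So those bounds cannot be used in place of Theorem 1.

## III. Parallel Gaussian Channel

### A. Channel Model

**Definition 1.** On subchannel $l=1,\dots,L$, the destination and the eavesdropper receive

$$
Y_l=h_{sd,l}X_{1l}+h_{rd,l}X_{2l}+Z_l,\qquad Y_{2l}=h_{se,l}X_{1l}+h_{re,l}X_{2l}+Z_{2l}.
$$

The source sends $X_{1l}$, the relay sends $X_{2l}$, and each receiver's noise is i.i.d. $\mathcal{CN}(0,1)$. The gains are known to all nodes. The channel is *balanced* if $|h_{sd,l}|=|h_{se,l}|$ and $|h_{rd,l}|=|h_{re,l}|$ for all $l$.

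We consider balanced channels in which $|h_{rd,l}|/|h_{sd,l}|$ does not depend on $l$. After absorbing this ratio into the relay's power and rotating inputs and outputs, we have

$$
Y_l=\sqrt{g_l}\,(X_{1l}+e^{j\theta_l}X_{2l})+Z_l,\qquad Y_{2l}=\sqrt{g_l}\,(X_{1l}+X_{2l})+Z_{2l}. \tag{4}
$$

The channel is *paired* if its subchannels split into pairs with equal $g_l$ and with phases $\theta_l$ that differ by $\pi$.

**Definition 2.** A code of length $n$ uses $N=nL$ coordinates. A stochastic encoder maps a uniform message $W$ with $H(W)\ge NR$ to $X_1\in\mathbb C^N$. The relay draws $X_2\in\mathbb C^N$ from any distribution, independently of $(W,X_1)$. The power constraints are $\mathbb E\|X_1\|^2\le NP_1$ and $\mathbb E\|X_2\|^2\le NP_2$. The rate $R$ is achievable if the destination's error probability and $I(W;Y_2)/N$ can both be made to tend to zero. The secrecy capacity $C_s$ is the supremum of the achievable rates.

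Rates and powers are thus measured per subchannel use.

### B. Lower Bound on the Perfect Secrecy Rate

The following is the scheme of [11] with a duty cycle.

**Theorem 2.** *Let (4) be paired. Let $P_{1l},P_{2l}$ be equal on the two members of each pair, with averages at most $P_1,P_2$. Then*

$$
C_s\ge\frac1{2L}\sum_{l=1}^LG(2g_lP_{1l},2g_lP_{2l}).
$$

*Proof:* On a given pair, the source sends $V_1/\sqrt2$ on both subchannels and the relay sends $V_2/\sqrt2$ on both. Adding its two outputs and dividing by $\sqrt2$, the destination obtains $\sqrt{g_l}V_1+Z$. The eavesdropper obtains $\sqrt{g_l}(V_1+V_2)+Z$ in the same way, and the difference of its outputs is independent noise.

Let the relay's symbols be i.i.d. Gaussian. This is then a Gaussian wiretap channel. With received powers $p,q$, its secrecy capacity is $\log(1+p)-\log(1+p/(1+q))=f(p,q)$ [2]. Use it for a fraction $\tau$ of the time with $(p,q)=2g_l(P_{1l},P_{2l})/\tau$, optimize $\tau$, and add over the pairs. ∎

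### C. Upper Bound on the Perfect Secrecy Rate

The next lemma holds for every code and all phases.

**Lemma 2.** *Let $(W,X_1)$ be independent of $X_2$, let the inputs have finite second moments, and let $U$ be unitary. Let $\tilde X_1,\tilde X_2$ be copies of $X_1,X_2$, independent of each other and of everything else. Then*

$$
\delta:=I(W;X_1+UX_2+Z)-I(W;X_1+X_2+Z)\le\tfrac12F(X_1+U\tilde X_1,\ \tilde X_2+UX_2). \tag{5}
$$

*Proof:* Define the independent vectors

$$
a=X_1,\qquad b=UX_2,\qquad c=\tilde X_2,\qquad d=U\tilde X_1 .
$$

Then $\delta=I(W;a+b+Z)-I(W;a+c+Z)$. For a Markov chain $W\to a\to T\to T'$, we have

$$
I(W;T)-I(W;T')=I(W;T\mid T')\le I(a;T\mid T')=I(a;T)-I(a;T'). \tag{6}
$$

We apply (6) twice. First, remove $b$ from the destination's signal, so that $T=a+Z$ and $T'=a+c+Z$. This gives

$$
\delta\le F(a,c)=F(d,b)=M(d)+M(b)-M(b+d). \tag{7}
$$

Second, add $b$ to the eavesdropper's signal, so that $T=a+b+Z$ and $T'=a+b+c+Z$. This gives

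$$
\delta\le M(a+b)-M(b)-M(a+b+c)+M(b+c). \tag{8}
$$

For independent vectors, data processing gives the submodularity $M(A+B+C)+M(B)\le M(A+B)+M(B+C)$; see [15]. In particular,

$$
\begin{aligned}
M(a+b+d)+M(d)&\le M(a+d)+M(b+d),\\
M(a+b+c+d)+M(a+b)&\le M(a+b+c)+M(a+b+d).
\end{aligned}
$$

Adding these two inequalities to (7) and (8), we obtain

$$
2\delta\le M(a+d)+M(b+c)-M(a+b+c+d)=F(a+d,b+c).\qquad∎
$$

Bound (7) is the genie-aided bound in which the destination knows the relay's signal [6]. The pair (7), (8) parallels the two converse lemmas of [8], but loses no additive constant. The use of independent copies comes from entropic sumset calculus [15].

**Theorem 3.** *For the channel (4) with arbitrary phases:*

1. *If $g_l=1$ for all $l$, then*
$$
C_s\le\tfrac12G(2P_1,2P_2). \tag{9}
$$
2. *If $P_1=P_2=P$, then*
$$
C_s\le\max_{Q_l\ge0:\ \sum_lQ_l\le LP}\ \frac1{2L}\sum_{l=1}^LG(2g_lQ_l,2g_lQ_l). \tag{10}
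$$

*Proof:* Absorb $\sqrt{g_l}$ into the inputs, and let $U$ be the diagonal matrix of the factors $e^{j\theta_l}$. Fano's inequality and the secrecy constraint give $NR\le\delta+o(N)$. Let $A,B$ be the two arguments of $F$ in (5), after centering. Each coordinate of $A$ has twice the variance of the corresponding received source coordinate, and likewise for $B$ and the relay. So (9) follows from (3).

For (10), let $Q_l$ be the mean of the source's and the relay's average powers on subchannel $l$. Let $(p^*,p^*)$ be the symmetric critical pair. Apply (2) with $p_i=q_i=\max\{p^*,2g_lQ_l\}$ on the coordinates of subchannel $l$. Since $\lambda_1=\lambda_2$ there, these coordinates contribute at most $nG(2g_lQ_l,2g_lQ_l)$. ∎

### D. Secrecy Capacity

**Theorem 4.** *If (4) is paired, then equality holds in both cases of Theorem 3.*

*Proof:* For (9), use constant powers in Theorem 2. For (10), concavity of $G$ allows us to choose the maximizing $Q_l$ equal within each pair. Then use $P_{1l}=P_{2l}=Q_l$. ∎

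**Remark 3.** The optimal allocation in (10) is a form of water-filling. For some $\nu>0$, an active subchannel is used at the level $p_l\ge p^*$ that solves $g_l\lambda_1(p_l,p_l)=\nu$. Subchannels with $g_l\lambda_1(p^*,p^*)<\nu$ are unused. Only subchannels exactly at this threshold can need a duty cycle.

*Example:* Let $L=2$, $g_1=g_2=1$, $(\theta_1,\theta_2)=(0,\pi)$ and $P_1=P_2=P$. Subchannel 1 alone has zero secrecy capacity, since its two outputs have the same law. Separate coding therefore puts all the power on subchannel 2. By (9) with $L=1$, it achieves at most $\frac14G(4P,4P)\sim\frac14\log P$. The secrecy capacity is $\frac12G(2P,2P)\sim\frac12\log P$. A subchannel that is useless by itself thus at least doubles the secrecy rate at high power. This is a secrecy counterpart of the inseparability of parallel interference channels [14].

## IV. Example Application

We now consider fading. The four link magnitudes are constant and balanced, and their phases are i.i.d. over time. After normalization,

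$$
Y_i=X_{1,i}+e^{j\theta_i}X_{2,i}+Z_i,\qquad Y_{2,i}=X_{1,i}+X_{2,i}+Z_{2,i}, \tag{11}
$$

where $\theta_i=\arg\big(h_{rd,i}h_{se,i}/(h_{sd,i}h_{re,i})\big)$. Both receivers know the states. The encoders may depend on the states, and the power constraints are averaged over them.

**Theorem 5.** *Suppose that $\theta_i$ and $\theta_i+\pi$ have the same law modulo $2\pi$. Then, with causal or non-causal CSI at the source and the deaf relay, the secrecy capacity of (11) is $\frac12G(2P_1,2P_2)$, which is the expression (1).*

*Proof:* For the converse, condition on the entire state sequence. The two inputs are then independent, so Lemma 2 and (3) apply with the conditional powers. Average over the states, using concavity and monotonicity of $G$.

For achievability, divide the circle into $2m$ equal half-open arcs. To each pair of opposite arcs, each of probability $\mu$, assign $\lfloor n[\mu-\epsilon]^+\rfloor$ symbol positions. The $r$-th of these symbols is sent at the $r$-th occurrence of each of the two arcs, as in Theorem 2. This rule is causal. With probability tending to one, every symbol is sent twice; otherwise the eavesdropper only sees less.

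The eavesdropper's channel is the one in Theorem 2. At the destination, the residual jamming is Gaussian, with known variance at most $q(\pi/2m)^2$. The destination adds noise to make this variance constant. The resulting wiretap rate tends to $f(p,q)$ as $m\to\infty$. Use a fraction $\tau^*$ of the positions, and let $\epsilon\to0$ and then $m\to\infty$. ∎

The formula is stable under imbalance, uniformly in the powers.

**Corollary 1.** *In Theorem 5, replace the eavesdropper's output by $\alpha X_1+\beta X_2+Z_2$ with $\alpha,\beta>0$, and put $r=\beta/\alpha$. Then*

$$
-\tfrac12\log\max\{1,\alpha^2,r^{-2}\}\le C_s-\tfrac12G(2P_1,2P_2)\le[\log\alpha^{-2}]^++|\log r^2|. \tag{12}
$$

*If $\alpha=\beta\ge1$ and $P_2>0$, then, however strong the eavesdropper is,*

$$
0\le\tfrac12G(2P_1,2P_2)-C_s\le\tfrac12\log\Big(1+\frac1{2P_2}\Big). \tag{13}
$$

*Proof:* See Appendix II. ∎

## V. Numerical Results

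Let $P_1=P_2=P$ in (11). The symmetric critical value is $p^*\approx1.535$. In bits per channel use,

$$
C_s=\begin{cases}\dfrac{P}{p^*}\log_2\dfrac{(1+p^*)^2}{1+2p^*}\approx0.429\,P,&P\le p^*/2,\\[3mm] \dfrac12\log_2\dfrac{(1+2P)^2}{1+4P},&P\ge p^*/2.\end{cases}
$$

| $P$ | 0.1 | 0.5 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| NF rate of [5] | 0 | 0 | 0 | 0 | 0 |
| Alignment [11], constant power | 0.020 | 0.208 | 0.424 | 1.714 | 3.327 |
| **Secrecy capacity** | **0.043** | **0.215** | **0.424** | **1.714** | **3.327** |
| Bound $G(P,P)$ from (7) and (3) alone | 0.043 | 0.215 | 0.429 | 2.527 | 5.665 |

At low power, the relay's interference can be removed at no cost, and the duty cycle is essential. At high power, the genie-aided bound has twice the correct pre-log, and Lemma 2 closes the gap.

## VI. Conclusions

We determined the secrecy capacity of the balanced relay-eavesdropper channel with a deaf relay, constant link strengths and antipodally symmetric phases, at all powers. For equal budgets, we also found the optimal power allocation over paired subchannels with a common attenuation. The converse rests on a doubling argument and an extremal inequality with shared Gaussian noise. We have not determined the exact capacity for unbalanced magnitudes, for general unpaired phases, or for a relay that hears the source.

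## Appendix I: Proof of Theorem 1

We prove the real form of (2). The complex form follows by listing real and imaginary parts, multiplied by $\sqrt2$.

It suffices to treat bounded, centered $A$ and $B$. Centering leaves $F$ unchanged and lowers the right side. Splitting $Z$ into independent parts of variances $1-\epsilon$ and $\epsilon$ gives

$$
M(A)\le M(A')+\frac N2\log\frac1{1-\epsilon}+\frac{\mathbb E\|A-A'\|^2}{2\epsilon}.
$$

So $M$ is continuous in mean square, and we may truncate.

The *score* of a vector $V$ with density $p_V$ is $\rho=-\nabla\log p_V(V)$. Every $V$ below is a bounded vector plus independent nondegenerate Gaussian noise. We use three standard facts.

- **(F1)** $\mathbb E\rho=0$ and $\mathbb E[\rho V^T]=I$.
- **(F2)** If $V=V'+V''$ with independent summands, and $V'$ has score $\rho'$, then $\mathbb E[\rho'\mid V]=\rho$ [16]. In particular, a summand $\Xi\sim\mathcal N(0,tI)$ satisfies $\mathbb E[\Xi\mid V]=t\rho$.
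- **(F3)** For bounded $X$ and a differentiable matrix $H(s)$, we have $\frac d{ds}M(HX)=\mathbb E\langle H'X,\rho\rangle$, where $\rho$ is the score of $HX+Z$ [18].

**a) Reduction to $\sigma_i=1$.** Fix $A,B$, and put $\bar A_i=\sqrt{p_i}A_i$ and $\bar B_i=\sqrt{q_i}B_i$. Let $\Theta$ be $2F(\bar A,\bar B)$ minus the right side of (2) for $(\bar A,\bar B)$. We must show that $\Theta\le0$.

Fix $i$, and write $p=p_i$, $q=q_i$, $k=1+p+q$. Let $\rho_1,\rho_2,\rho$ be the scores of $\bar A+Z$, $\bar B+Z$ and $S=\bar A+\bar B+Z$. Define

$$
r_1=(1+p)\rho_{1,i}-\bar A_i-Z_i,\qquad r_2=(1+q)\rho_{2,i}-\bar B_i-Z_i,\qquad r=k\rho_i-S_i .
$$

By (F2), $r=\mathbb E[r_1+r_2\mid S]$. By (F1)–(F3),

$$
\frac{2\,\partial M(\bar A)}{\partial\log\sigma_i}=1-\mathbb E\rho_{1,i}^2,\qquad \frac{\mathbb Er_1^2}{(1+p)^2}=\mathbb E\rho_{1,i}^2-1+\frac{p^2+\mathbb E\bar A_i^2}{(1+p)^2}.
$$

The analogous identities hold for $\bar B$ and $\bar A+\bar B$. Differentiating $\Theta$ therefore gives

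$$
\frac{\partial\Theta}{\partial\log\sigma_i}=\frac{\mathbb Er^2}{k^2}-\frac{\mathbb Er_1^2}{(1+p)^2}-\frac{\mathbb Er_2^2}{(1+q)^2}.
$$

By Lemma 1, $(1+p)^2+(1+q)^2=k^2+1-2pq<k^2$. So the Jensen and Cauchy–Schwarz inequalities show that this derivative is nonpositive. It remains to prove $\Theta\le0$ when all $\sigma_i=1$.

**b) A path from the critical pair to zero.** We construct positive functions $x,y,p,q$ of $s\in(0,s_0]$, where $s_0=p_0+q_0$. They satisfy $p+q=s$, and at $s_0$ they equal $p_0,q_0,p_0,q_0$. Put $k=1+s$ and

$$
w_1=\frac{x^2+2(y-q)}{x^2+y^2+2(x-p)+2(y-q)},\qquad w_2=1-w_1,
$$

$$
e_1=2w_1-\frac ps,\qquad e_2=2w_2-\frac qs=1-e_1 .
$$

Solve the following system for decreasing $s$:

$$
p'=\frac{p+e_1}k,\qquad q'=\frac{q+e_2}k,\qquad x'=\frac{w_1s(1+x)^2}{xk^2},\qquad y'=\frac{w_2s(1+y)^2}{yk^2}. \tag{14}
$$

Note that $p'+q'=1$. Consider the maximal interval on which $s,x,y,p,q$ and the denominator of $w_1$ are positive. Since $\ell'(x)=x/(1+x)^2$ and $\chi(p_0,q_0)=0$, on this interval

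$$
\ell(x)+\ell(y)=\ell(s). \tag{15}
$$

Let $z_1=x^2-p^2$ and $z_2=y^2-q^2$. From (14),

$$
\frac{k^2}2z_1'=w_1\big[s\big(x^2+2(x-p)\big)+q-p\big]-\frac{p^2}s(s^2-1), \tag{16}
$$

and symmetrically for $z_2$. Subtracting and using the definition of $w_1$ gives $\frac{k^2}2(z_1-z_2)'=s(z_1-z_2)$. Hence $z_1=z_2=:z$ throughout.

We claim that $0<z<pq$ for $s<s_0$. Wherever $z=0$, the pair $(p,q)$ is critical by (15), so $s>2$ by Lemma 1. At such a point $w_1=p^2/(p^2+q^2)$, and (16) becomes

$$
\frac{k^2}2z'=-\frac{p^2q^2(s^2-2)}{s(p^2+q^2)}<0 .
$$

So $z$ becomes positive as $s$ decreases from $s_0$, and it cannot return to zero. Next, $u\mapsto\ell(\sqrt u)$ is increasing, strictly concave and zero at the origin. Hence (15) implies $x^2+y^2<s^2$, which is $z<pq$.

It follows that $p\le x<s$, $q\le y<s$ and $0<w_1<1$. The denominator of $w_1$ is at least $s^2/2$. Moreover, $x^2\le ps$ and $2(y-q)=2z/(y+q)\le p$. Thus $w_1\le2pk/s^2$ and $(\log p)'\le1+4/s^2$. The same bound holds for $q$. So $p$ and $q$ stay away from zero as long as $s$ does, and the solution exists on all of $(0,s_0]$. All four functions tend to zero with $s$.

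**c) An inequality for the weights.** Fix $s<s_0$, and put

$$
t_1=p/x,\qquad t_2=q/y,\qquad t_0=t_1+t_2-1 .
$$

We have $z=x^2(1-t_1^2)=y^2(1-t_2^2)$. So $0<z<pq$ gives $t_1,t_2<1$ and $t_1^2+t_2^2>1$. In particular, $0<t_0\le t_1t_2$. We claim that $c_i=t_i/w_i$ satisfy

$$
c_1>1,\qquad c_2>1,\qquad (c_1-1)(c_2-1)\ge t_0^2. \tag{17}
$$

By symmetry, assume $t_1\ge t_2$. Let $\kappa=(1+t_1)/(1+t_2)\ge1$ and $\gamma=x/y$, so that $\gamma^2=(1-t_2^2)/(1-t_1^2)$. The inequality $(t_1^2-t_2^2)(t_1^2+t_2^2-1)\ge0$ says that $\gamma\ge t_1/t_2\ge1$.

The ratio $o=w_1/w_2$ lies between $x^2/y^2=\gamma^2$ and $(y-q)/(x-p)=\kappa\gamma$. Therefore

$$
\frac{t_1}{t_2}\le o\le\kappa\gamma^2=\frac{1-t_2}{1-t_1}. \tag{18}
$$

Now $c_1-1=t_1/o-(1-t_1)$ and $c_2-1=t_2o-(1-t_2)$. Their product is concave in $o$ and equals $t_0^2$ at both ends of (18). So it is at least $t_0^2$. The two factors cannot both be negative, because $t_1t_2-(1-t_1)(1-t_2)=t_0>0$. This proves (17).

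**d) Monotonicity along the path.** Write $M_1=M(\sqrt xA)$, $M_2=M(\sqrt yB)$, $M_0=M(\sqrt pA+\sqrt qB)$, and

$$
\Psi(s)=2(M_1+M_2-M_0)-\Big(\frac x{1+x}-\frac pk\Big)\mathbb E\|A\|^2-\Big(\frac y{1+y}-\frac qk\Big)\mathbb E\|B\|^2 .
$$

Then $\Psi(s_0)$ is the value of $\Theta$ at $\sigma_i=1$, and $\Psi(s)\to0$ as $s\to0$. It suffices to show that $\Psi'(s)\le0$ for $s<s_0$. We do this by bounding the second moment of one vector $T$ from above and from below.

*The vector $T$.* Split $Z=Z_0+Z_a+Z_b$ into independent white Gaussian parts with variances $t_0$, $1-t_2$ and $1-t_1$. Then $\Xi_1=Z_0+Z_a$ and $\Xi_2=Z_0+Z_b$ have variances $t_1$ and $t_2$. Put $\bar A=\sqrt pA$ and $\bar B=\sqrt qB$. Let $\rho_1,\rho_2,\rho$ now be the scores of $\bar A+\Xi_1$, $\bar B+\Xi_2$ and $S=\bar A+\bar B+Z$. Define

$$
m_1=1+\frac1x,\qquad m_2=1+\frac1y,\qquad J_i=\mathbb E[\rho_i\rho_i^T],\qquad D_i=m_i(I-t_iJ_i),
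$$

$$
\eta_1=m_1(\rho_1-J_1\Xi_1)-\frac{\bar A}p,\qquad \eta_2=m_2(\rho_2-J_2\Xi_2)-\frac{\bar B}q,
$$

$$
D=w_1D_1+w_2D_2,\qquad T=w_1\eta_1+w_2\eta_2+(I-D)Z .
$$

*Upper bound.* By (F1) and (F2), $\mathbb E[\rho_1\Xi_1^T]=t_1J_1$ and $\mathbb E[\rho_1\bar A^T]=I-t_1J_1$. Hence $\eta_1$ is centered and uncorrelated with $\Xi_1$ and with $Z$, and

$$
t_1\mathbb E\|\eta_1\|^2=\Big(1-\frac1x\Big)\operatorname{tr}D_1-\operatorname{tr}D_1^2+\frac{\mathbb E\|A\|^2}x. \tag{19}
$$

The same holds for $\eta_2$, with $y$ and $B$.

The Hermite expansion of $\mathbb E[\eta_i\mid\Xi_i]$ thus contains only degrees two and higher. By Mehler's formula, conditioning on $Z_0$ multiplies the norm of the degree-$j$ component by $(t_0/t_i)^{j/2}$. Writing $\|\cdot\|_2$ for the mean-square norm, we get

$$
\|\mathbb E[\eta_i\mid Z_0]\|_2\le\frac{t_0}{t_i}\|\eta_i\|_2 .
$$

The vectors $\eta_1,\eta_2$ are independent given $Z_0$, so

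$$
|\mathbb E\langle\eta_1,\eta_2\rangle|\le\frac{t_0^2}{t_1t_2}\|\eta_1\|_2\|\eta_2\|_2\le t_0\|\eta_1\|_2\|\eta_2\|_2 .
$$

By (17) and the arithmetic-geometric mean inequality,

$$
\mathbb E\|w_1\eta_1+w_2\eta_2\|^2\le\sum_{i=1}^2c_iw_i^2\,\mathbb E\|\eta_i\|^2=\sum_{i=1}^2w_it_i\,\mathbb E\|\eta_i\|^2 .
$$

Add $\mathbb E\|(I-D)Z\|^2=N-2\operatorname{tr}D+\operatorname{tr}D^2$. Using (19) and $\operatorname{tr}D^2\le\sum_iw_i\operatorname{tr}D_i^2$, we obtain

$$
\mathbb E\|T\|^2\le N-\sum_{i=1}^2w_im_i\operatorname{tr}D_i+\frac{w_1}x\mathbb E\|A\|^2+\frac{w_2}y\mathbb E\|B\|^2 .
$$

Since $\bar A+\Xi_1$ is a rescaling of $\sqrt xA$ plus unit noise, (F3) and (14) give

$$
2M_1'=\frac{x'}x\operatorname{tr}(I-t_1J_1)=\frac s{k^2}w_1m_1\operatorname{tr}D_1,
$$

and similarly for $M_2$. Therefore

$$
\mathbb E\|T\|^2\le N-\frac{2k^2}s(M_1'+M_2')+\frac{w_1}x\mathbb E\|A\|^2+\frac{w_2}y\mathbb E\|B\|^2. \tag{20}
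$$

*Lower bound.* Put

$$
u_1=\rho-\frac{\mathbb E[\bar A\mid S]}p,\qquad u_2=\rho-\frac{\mathbb E[\bar B\mid S]}q,\qquad v=\frac{pu_1+qu_2}s=\frac{k\rho-S}s .
$$

By (F2), $\mathbb E[\eta_1\mid S]=D_1\rho-\mathbb E[\bar A\mid S]/p$, and likewise for $\eta_2$. So $\mathbb E[T\mid S]=w_1u_1+w_2u_2$. Since $v$ is a function of $S$,

$$
\mathbb E\|T\|^2\ge2\mathbb E\langle T,v\rangle-\mathbb E\|v\|^2=\mathbb E\langle e_1u_1+e_2u_2,v\rangle .
$$

Let $C_1=\mathbb E\langle\bar A,\rho\rangle$ and $C_2=\mathbb E\langle\bar B,\rho\rangle$. By (F1) and (F2), $\mathbb E\|\rho\|^2=N-C_1-C_2$. Hence

$$
s\,\mathbb E\langle u_1,v\rangle=sN-k(C_1+C_2)-\frac{kC_1}p+\mathbb E\|A\|^2,
$$

and similarly for $u_2$. By (F3) and (14), $2kM_0'=(1+e_1/p)C_1+(1+e_2/q)C_2$. Using $e_1+e_2=1$, we obtain

$$
\mathbb E\|T\|^2\ge N-\frac{2k^2}sM_0'+\frac{e_1}s\mathbb E\|A\|^2+\frac{e_2}s\mathbb E\|B\|^2. \tag{21}
$$

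Combining (20) and (21),

$$
2(M_1+M_2-M_0)'\le\frac1{k^2}\Big(\frac{w_1s}x-e_1\Big)\mathbb E\|A\|^2+\frac1{k^2}\Big(\frac{w_2s}y-e_2\Big)\mathbb E\|B\|^2 .
$$

By (14), the two coefficients on the right are the derivatives of $x/(1+x)-p/k$ and $y/(1+y)-q/k$. Thus $\Psi'\le0$, which proves (2). ∎

## Appendix II: Proof of Corollary 1

**a) Upper bound.** We condition on the states, as in Theorem 5. For $t\ge1$ and $A\in\mathbb C^N$, adding noise gives

$$
0\le M(tA)-M(A)\le N\log t^2. \tag{22}
$$

We also have $F(A,B)=M(A)-I(A;A+B+Z)$, and the last term does not decrease when both inputs are scaled up. Together with (22), this gives

$$
|F(tA,tB)-F(A,B)|\le N|\log t^2|\qquad\text{for all }t>0. \tag{23}
$$

The eavesdropper's output is equivalent to $X_1+rX_2+Z/\alpha$. Replace it by $X_1+rX_2+Z$. If $\alpha\ge1$, this does not increase its information about $W$. If $\alpha<1$, it increases that information by at most $N\log\alpha^{-2}$, by (22) applied with and without conditioning on $W$.

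Now repeat the proof of Lemma 2 with $c=r\tilde X_2$ and $d=U\tilde X_1/r$. Only (7) changes: by (23), it becomes

$$
\delta\le F(rd,rb)\le F(d,b)+N|\log r^2|.
$$

By (3) and averaging over the states,

$$
\frac{2\delta}N\le G\big((1+r^{-2})P_1,(1+r^2)P_2\big)+|\log r^2| .
$$

Multiplying one argument of $G$ by $t\ge1$ increases $G$ by at most $\log t$. So the right side is at most $G(2P_1,2P_2)+2|\log r^2|$. This proves the upper bound in (12) and the first inequality in (13).

**b) Lower bound.** Use the scheme of Theorem 5 with $(p,q)=2(P_1,P_2)/\tau^*$. The rate per active pair is now at least

$$
\log(1+p)-\log\Big(1+\frac p{\alpha^{-2}+r^2q}\Big)\ge f(p,q)-\Big[\log\frac{1+q}{\alpha^{-2}+r^2q}\Big]^+ .
$$

The last term is at most $\log\max\{1,\alpha^2,r^{-2}\}$. If $r=1$, it is also at most $\log(1+1/q)\le\log(1+1/(2P_2))$. Multiplying by $\tau^*/2\le1/2$ gives the remaining inequalities. ∎
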